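\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sin}{\mathcal{S}_{\mathrm{in}}}
\newcommand{\valid}{\operatorname{valid}}
\newcommand{\infer}{\operatorname{infer}}
\newcommand{\vcg}{\operatorname{vcg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\res}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\nte}{\mathtt{nte}}
\newcommand{\etn}{\mathtt{etn}}
\newcommand{\node}{\mathtt{node}}
\newcommand{\edge}{\mathtt{edge}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\lA}{\mathtt{A}}
\newcommand{\lB}{\mathtt{B}}
\newcommand{\lC}{\mathtt{C}}

\title{A Short Soundness Proof for Amended Shape Inference\\
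over Composable Property-Graph Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composable query turns one property graph into another, and its users need to know which constraints the result will obey. Seifer, Hern\'andez, L\"ammel, and Staab infer such constraints by description-logic reasoning, for the query fragment SGCQ of G-CORE and the shape fragment sProGS of ProGS. Their main theorem asserts that the inference is sound. We show that the theorem is false as printed in their extended version. We make six local amendments to the procedure and show that none of them can be undone. We then give a short proof that the amended procedure is sound for all SGCQ queries and all sProGS shapes, whenever the result graph is defined. The proof builds one model of the inferred axioms from the matches of the property-graph query. It never evaluates a SPARQL query, so the equivalence of the two query languages is no longer needed. What remains is a pair of set identities and one gluing argument.
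\end{abstract}

\section{Introduction}

When a query returns a graph, another query can consume the result. A schema for that result then tells the consumer what it may rely on. Seifer et al.~\cite{source} compute such schemas for queries in a fragment of G-CORE~\cite{gcore}, with constraints, called \emph{shapes}, written in a fragment of ProGS~\cite{progs}. Their procedure translates the query into a SPARQL \texttt{CONSTRUCT} query, derives description-logic (DL) axioms from the translation and the input shapes, and accepts a candidate shape if the axioms entail it. Their main theorem~\cite[Theorems~20 and~37]{source} says that an accepted shape holds on the result of every valid input.

Their proof follows the stages of the procedure. It shows that the shape translation preserves validity. It shows that the query translation preserves results, using an intermediate language, an equivalence of binding sets, and inductions over patterns and templates. It then checks the axioms against executions of the SPARQL query. This takes three propositions, ten lemmas, and a result imported from~\cite{s2s}.

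Our starting point is that the reasoner sees only the axioms. For soundness it is enough to exhibit \emph{some} model of them that describes the input graph and the result graph. We build this model directly from the matches of the original query. Nearly all axioms then restate the definition of query evaluation, or follow from it by taking the domain or the range of a relation.

There is one qualification. \emph{We do not prove the theorem for the procedure exactly as printed, because that statement is false}: Example~\ref{ex:broken} refutes it on a graph with two nodes. We prove the same assertion, for the same languages, after amending the procedure. Cyclic and disconnected patterns, fresh nodes and edges, set and remove clauses, negation, and identifier targets are all covered. Our references to~\cite{source} concern the arXiv version of June 2026. We make no claim about the journal version or the implementation.

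\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained soundness proof for the amended procedure. It uses no SPARQL semantics, intermediate query language, or validation knowledge base.
\item We refute the printed theorem, and show that undoing any single amendment makes the procedure unsound again.
\end{enumerate}

\subsection{Roadmap of the Paper}

Section~\ref{sec:found} fixes the languages and Section~\ref{sec:problem} states the theorem. Sections~\ref{sec:map} and~\ref{sec:infer} describe the procedure and the amendments. Section~\ref{sec:meta} contains the entire proof. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and conclude. Appendix~\ref{app} holds further counterexamples, on which the proof does not depend.

\section{Foundations}\label{sec:found}

The languages below are those of~\cite{source}. Where that paper leaves a case open, we state our convention.

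\subsection{Description Logic}

An \emph{interpretation} maps individual names to elements of a domain, concept names to subsets of it, and role names to binary relations on it. The concept $\{a\}$ denotes a singleton, and $\top,\bot,\neg,\sqcap,\sqcup$ are the Boolean operations. The role $p^-$ is the converse of $p$, and $\exists p.C$ is the set of elements with a $p$-successor in $C$. Thus $\exists p.\top$ is the domain $\dom p$, and $\exists p^-.\top$ is the range $\ran p$. An empty union is $\bot$. An \emph{axiom} is an inclusion ($\sqsubseteq$) or equality ($\equiv$) of concepts or of roles. A set of axioms \emph{entails} an axiom if all its models satisfy it.

\subsection{Property Graphs}

Fix disjoint sets of node identifiers, edge identifiers, and values, and let $\Delta$ be their union. Fix also finite, disjoint sets of node labels, edge labels, node keys, and edge keys. As in~\cite[Appendix~B.2]{source}, node labels and keys are used only for nodes, and edge labels and keys only for edges.

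\begin{definition}[Property Graph]
A \emph{property graph} $G=(N,E,\rho,\lambda,\sigma)$ has finite sets $N$ and $E$ of node and edge identifiers. Each edge $e$ has a pair $\rho(e)\in N\times N$ of endpoints, its \emph{origin} and \emph{destination}. Each $a\in N\cup E$ has a set $\lambda(a)$ of labels and, for each key $k$, a finite set $\sigma(a,k)$ of values.
\end{definition}

A shape may target an identifier outside $N\cup E$. We treat such an identifier as having no labels, values, incident edges, or endpoints.

\subsubsection{Queries}

\begin{definition}[Syntax of SGCQ]
A query $q=\mathcal{B}\Leftarrow\Gamma$ has a \emph{template} $\mathcal{B}$ and a \emph{pattern} $\Gamma$. Both are finite sets of node components $(x,T)$ and edge components $(y,y'){:}(x,T)$. We call $x$ the \emph{head}. It is a node variable in the first case and an edge variable in the second, while $y,y'$ are node variables. In the pattern, $T$ is a set of tests ${:}l$, $.k$, and $.k=v$. In the template, $T$ consists of clauses that \emph{set} ($\oplus l$, $\oplus k=v$) or \emph{remove} ($\ominus l$, $\ominus k$) a label or key. Template variables absent from $\Gamma$ are \emph{fresh}.
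\end{definition}

If one component both sets and removes a name, the removal prevails~\cite[Appendix~B.3]{source}, and we discard the set clause.

\begin{definition}[Semantics of SGCQ]\label{def:sem}
A \emph{match} $\mu$ in $G$ maps the node and edge variables of $\Gamma$ to $N$ and $E$, respectively. Each edge component of $\Gamma$ requires $\rho(\mu(x))=(\mu(y),\mu(y'))$. The three kinds of test on a head $x$ require $l\in\lambda(\mu(x))$, $\sigma(\mu(x),k)\neq\emptyset$, and $v\in\sigma(\mu(x),k)$, respectively. We extend $\mu$ to the fresh variables, using a new identifier for each match and variable.

The \emph{result} $\res{q}{G}$ is the union, over all matches $\mu$ and all template components with head $x$, of the following data:
\begin{enumerate}
\item the element $\mu(x)$ and, for an edge component, its endpoints $(\mu(y),\mu(y'))$;
\item the labels and key-value pairs that the component sets, attached to $\mu(x)$;
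\item the labels of $\mu(x)$ in $G$ that the component does not remove, and the values of $\mu(x)$ in $G$ for keys that it neither removes nor sets.
\end{enumerate}
\end{definition}

This union determines a property graph only if no edge receives two different pairs of endpoints. We then say that $\res{q}{G}$ is \emph{defined}. This is automatic if each edge variable is written with the same endpoints throughout the query.

\begin{example}\label{ex:run}
Let $G_1$ have two nodes $n_1,n_2$, with $\sigma(n_1,k)=\{v\}$ and $\sigma(n_2,k)=\{v'\}$, where $v\ne v'$. The query
\[
q_1=\{(x,\{\oplus k=v\}),\ (y,\emptyset)\}\Leftarrow\{(x,\{.k=v\}),\ (y,\{.k\})\}
\]
matches $x$ to $n_1$ and $y$ to either node. Its result is $G_1$ itself.
\end{example}

\subsubsection{Shapes}

\begin{definition}[sProGS]
A \emph{shape} $s=\langle t,\phi\rangle$ consists of a target $t$ and a constraint $\phi$, both for nodes or both for edges. Table~\ref{tab} lists the constraints. A target is an identifier, a label, or a key $k$, where the key is read as the constraint $\exists k.\top$. We write $\valid(G,s)$ if every identifier that satisfies $t$ in $G$ also satisfies $\phi$, and extend this notation to sets of shapes.
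\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Constraint & Holds at $a$ when & Image under $\tau$\\
\midrule
$\top$, $\neg\phi$, $\phi\wedge\phi'$ & as usual & $\top$, $\neg\tau(\phi)$, $\tau(\phi)\sqcap\tau(\phi')$\\
identifier $b$ & $a=b$ & $\{b\}$\\
label $l$ & $l\in\lambda(a)$ & $l$\\
$\exists k.(=v)$ & $v\in\sigma(a,k)$ & $\exists k.\{v\}$\\
$\exists k.\top$ & $\sigma(a,k)\neq\emptyset$ & $\exists k.\top$\\
$\exists^{\rightarrow}\phi$ & an edge with origin $a$ satisfies $\phi$ & $\exists\nte.\tau(\phi)$\\
$\exists^{\leftarrow}\phi$ & an edge with destination $a$ satisfies $\phi$ & $\exists\etn^-.\tau(\phi)$\\
${\Rightarrow}\phi$ & $a$ has a destination satisfying $\phi$ & $\exists\etn.\tau(\phi)$\\
${\Leftarrow}\phi$ & $a$ has an origin satisfying $\phi$ & $\exists\nte^-.\tau(\phi)$\\
\bottomrule
\end{tabular}
\caption{Constraints, their meaning, and their translation (Section~\ref{sec:map}).}
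\label{tab}
\end{table}

\section{Formalizing the Problem}\label{sec:problem}

The procedure receives input shapes $\Sin$, a query $q$, and a candidate shape $s$. It builds a set of axioms in which plain names refer to the input graph and names with two dots refer to the result. It accepts if these axioms entail the translation of $s$ written with two dots. Definition~\ref{def:infer} gives the amended procedure in full.

\begin{theorem}[Soundness of the Amended Procedure]\label{thm}
Let $\Sin$ be a finite set of sProGS shapes, $q$ an SGCQ query, and $s$ an sProGS shape. Suppose that the procedure of Definition~\ref{def:infer} accepts $(\Sin,q,s)$. Then $\valid(\res{q}{G},s)$ holds for every property graph $G$ such that $\valid(G,\Sin)$ holds and $\res{q}{G}$ is defined.
\end{theorem}

\section{Mappings on Reified Property Graphs}\label{sec:map}

\subsection{Graphs and Shapes}

The concept names are the labels and the two \emph{markers} $\node$ and $\edge$. The role names are the keys, $\nte$ (node to edge), and $\etn$ (edge to node). We read the reification of $G$ as an interpretation with domain $\Delta$, in which each identifier and value names itself:
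\begin{align*}
l^G&=\{a\mid l\in\lambda(a)\}, & k^G&=\{(a,v)\mid v\in\sigma(a,k)\},\\
\node^G&=N, & \nte^G&=\{(n,e)\mid n\text{ is the origin of }e\},\\
\edge^G&=E, & \etn^G&=\{(e,n)\mid n\text{ is the destination of }e\}.
\end{align*}
A shape $s=\langle t,\phi\rangle$ becomes the axiom $\tau(s)=(\tau(t)\sqsubseteq\tau(\phi))$. Note that $\tau(s)$ contains no marker. We write $\ddot\tau(s)$ for $\tau(s)$ with two dots on every concept and role name.

\subsection{Queries}

The SPARQL translation of $q$ matters to us only as syntax.\footnote{We take its clauses from Section~4.3 and Appendix~B.3 of~\cite{source}, where the text spells them out. The figure that tabulates them was missing from our copy.} Its ordinary atoms have the form $x{:}A$ or $(x,u){:}p$, where $x$ is a variable and $u$ is a variable or a value.

\begin{definition}[Atoms of a Query]
The components of $\Gamma$ contribute atoms to a set $P$, and those of $\mathcal{B}$ to a set $H$. A component with head $x$ contributes:
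\begin{enumerate}
\item $x{:}\node$, if it is a node component;
\item $x{:}\edge$, $(y,x){:}\nte$, and $(x,y'){:}\etn$, if it is an edge component with endpoints $y,y'$;
\item $x{:}l$ for each ${:}l$ or $\oplus l$, and $(x,v){:}k$ for each $.k=v$ or $\oplus k=v$;
\item $(x,o_{x,k}){:}k$ for each test $.k$, where $o_{x,k}$ is an auxiliary variable.
\end{enumerate}
\end{definition}

The translation also has generic atoms and filters, which record which variables copy which names. We state this information directly.

\begin{definition}[Kept Names]\label{def:keep}
Let $X$ be the set of variables of $\Gamma$ that head a template component. A variable $x\in X$ \emph{keeps} both markers. It keeps a label if some template component with head $x$ does not remove it, and a key if some such component neither removes nor sets it. Nothing else is kept. In particular, no variable keeps $\nte$ or $\etn$.
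\end{definition}

\begin{example}
For $q_1$ we have $P=\{x{:}\node,\ (x,v){:}k,\ y{:}\node,\ (y,o_{y,k}){:}k\}$ and $H=\{x{:}\node,\ (x,v){:}k,\ y{:}\node\}$. The key $k$ is kept by $y$ but not by $x$.
\end{example}

\section{Shape Inference}\label{sec:infer}

\subsection{The Axioms}

Each variable $x$ has new concept names $V_x$, $V_x^A$, $V_x^p$, and $V_x^{p,o}$. Put $C_u=V_u$ if $u$ is a variable, and $C_u=\{u\}$ if $u$ is a value. For a variable $x$ of $P$, let
\[
D_x=\bigsqcap_{x:A\in P}A\ \sqcap\bigsqcap_{(x,u):p\in P}\exists p.C_u\ \sqcap\bigsqcap_{(y,x):p\in P}\exists p^-.V_y .
\]
The simple graph $\vcg(P)$ has the variables of $P$ as vertices, and joins two of them if they share an atom. We call $x$ a \emph{loop variable} if $P$ contains both $(y,x){:}\nte$ and $(x,y){:}\etn$ for some $y$. Finally, let $H_p=\{(x,u)\mid(x,u){:}p\in H\}$.

\begin{definition}[Amended Procedure]\label{def:infer}
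The set $\infer(\Sin,q)$ has the following axioms. Here $A$ ranges over the concept names and $p,r$ over the role names of Section~\ref{sec:map}, and $x,y$ range over variables.
\begin{enumerate}
\setcounter{enumi}{-1}
\item If $x$ keeps $A$, then $V_x^A\equiv V_x\sqcap A$; otherwise $V_x^A\equiv\bot$.\\
If $x$ keeps $p$, then $V_x^p\equiv V_x\sqcap\exists p.V_x^{p,o}$; otherwise $V_x^p\equiv\bot$ and $V_x^{p,o}\equiv\bot$.
\item $\tau(s')$ for each $s'\in\Sin$.
\item $V_x\sqsubseteq D_x$ for each variable $x$ of $P$. Also $D_x\sqsubseteq V_x$, if this $x$ lies on no cycle of $\vcg(P)$ and is not a loop variable.
\item $\ddot A\equiv\bigsqcup_{x:A\in H}V_x\sqcup\bigsqcup_{x\in X}V_x^A$.
\item For each $p$ and each $(x,u)\in H_p$:
\begin{align*}
V_x&\sqsubseteq\exists\ddot p.C_u,\tag{4a}\\
\exists\ddot p.C_u&\sqsubseteq\textstyle\bigsqcup_{(y,w)\in H_p}V_y\sqcup\bigsqcup_{y\in X}V_y,\tag{4b}\\
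\exists\ddot p.\top&\equiv\textstyle\bigsqcup_{(y,w)\in H_p}(V_y\sqcap\exists\ddot p.C_w)\sqcup\bigsqcup_{y\in X}V_y^p,\tag{4c}\\
C_u&\sqsubseteq\exists\ddot p^-.V_x,\tag{4d}\\
\exists\ddot p^-.V_x&\sqsubseteq\textstyle\bigsqcup_{(y,w)\in H_p}C_w\sqcup\bigsqcup_{y\in X}V_y^{p,o},\tag{4e}\\
\exists\ddot p^-.\top&\equiv\textstyle\bigsqcup_{(y,w)\in H_p}(C_w\sqcap\exists\ddot p^-.V_y)\sqcup\bigsqcup_{y\in X}V_y^{p,o}.\tag{4f}
\end{align*}
\item $\dot p\sqsubseteq p$, for each $p$ occurring in $P$.
\item $p\sqsubseteq\dot p$, for each $p$ occurring in $P$ such that every $p$-atom of $P$ has two distinct variables that occur in no other atom of $P$.
\item Let $(x,y){:}p\in P$. Take $r^*=\ddot r$ if $(x,y){:}r\in H$, or $r^*=\ddot r^-$ if $(y,x){:}r\in H$. Include $\dot p\sqsubseteq r^*$ if $P$ has no other $p$-atom, and $r^*\sqsubseteq\dot p$ if $H$ has no other $r$-atom.
\end{enumerate}
If the candidate $s$ targets an identifier, the procedure discards the instances of (4d) in which $u$ is a value. It \emph{accepts} if the remaining axioms entail $\ddot\tau(s)$.
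\end{definition}

\subsection{The Amendments}\label{sec:amend}

Item~0 corresponds to Definition~30 of~\cite{source}, and items~1--7 to the items of Definition~31 there. The printed versions cannot all be retained.

\begin{example}[The Printed Theorem Fails]\label{ex:broken}
Take $q_1$, no input shapes, and $s_1=\langle k,\exists k.(=v)\rangle$. Since $(y,o_{y,k}){:}k\in P$, the printed Definition~30 gives $V_y^k\equiv\bot$. In either of its cases it also gives $V_x^k\sqsubseteq V_x$. The printed axioms (4c) and (4a) now yield
\[
\exists\ddot k.\top\ \equiv\ (V_x\sqcap\exists\ddot k.\{v\})\sqcup V_x^k\sqcup V_y^k\ \sqsubseteq\ V_x\ \sqsubseteq\ \exists\ddot k.\{v\}.
\]
Hence $s_1$ is accepted. However, $\res{q_1}{G_1}=G_1$ violates $s_1$ at $n_2$.
\end{example}

Definition~\ref{def:infer} makes the following six amendments.
\begin{description}
\item[M1.] A variable may keep a key that the pattern tests with $.k$.
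\item[M2.] Axiom (4f) is the mirror image of (4c). The printed axiom ranges over $P$ instead of $H$ and lacks the terms $V_y^{p,o}$.
\item[M3.] Loop variables do not receive the axiom $D_x\sqsubseteq V_x$.
\item[M4.] A variable heading several template components keeps a name if one of them passes it on. The printed translation pools their remove clauses.
\item[M5.] For identifier targets, (4d) is not used with values.
\item[M6.] The first unions in (4b) and (4e) range over all of $H_p$. The printed notation allows this reading. It also allows holding $u$ or $x$ fixed, as is done in~\cite[Example~5]{s2s}.
\end{description}
Appendix~\ref{app} shows that none of them can be undone. We do not claim that they are the only possible repairs.

The other differences add or strengthen axioms, so Theorem~\ref{thm} also covers the procedure of~\cite{source} with M1--M6 alone. We generate items~0 and~3 for all names and variables. For overwritten keys and for $\nte$ and $\etn$, we always use the $\bot$ case of item~0, which entails the other case. We read the printed condition that $\vcg(P\cup H)$ be acyclic ``regarding $x$'' generously, asking only that $x$ lie on no cycle of $\vcg(P)$.

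In item~2 we follow~\cite[Appendix~B.4]{source}: the item concerns only variables of $P$, and markers count as concept names. The worked example in Section~5.3 there leaves the markers out.

\section{Metatheory}\label{sec:meta}

We first note that the translation of a shape says the same as the shape.

\begin{proposition}[Shapes]\label{prop:shape}
For every property graph $G$, $\valid(G,s)$ holds if and only if the interpretation $G$ satisfies $\tau(s)$.
\end{proposition}

\begin{proof}
In each row of Table~\ref{tab}, unfolding the third column in $G$ gives the second. By induction, an identifier satisfies $\phi$ exactly when it lies in $\tau(\phi)^G$. For a target $t$, the set $\tau(t)^G$ contains only identifiers. Validity therefore means $\tau(t)^G\subseteq\tau(\phi)^G$.
\end{proof}

Now fix $q$ and $G$ such that $G'=\res{q}{G}$ is defined. An assignment $\mu$ of the variables of $P$ to $\Delta$ \emph{satisfies} $P$ if $\mu(x)\in A^G$ for all $x{:}A\in P$ and $(\mu(x),\mu(u))\in p^G$ for all $(x,u){:}p\in P$. Here $\mu(v)=v$ for values $v$. The atoms of $P$ restate the conditions on a match, with $o_{x,k}$ naming a witness for the test $.k$. So the matches are exactly the restrictions of satisfying assignments to the variables of $\Gamma$.

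Let $\Omega$ be the set of satisfying assignments, each extended by the fresh identifiers of its match. Put
\begin{align*}
V_x&=\{\mu(x)\mid\mu\in\Omega\},\\
R_{xu}&=\{(\mu(x),\mu(u))\mid\mu\in\Omega\},\\
K_x^p&=\{(a,b)\in p^G\mid a\in V_x\}\ \text{ if $x$ keeps $p$, and }\ K_x^p=\emptyset\ \text{ otherwise.}
\end{align*}

\begin{definition}[The Model]
The interpretation $\I$ has domain $\Delta$, and identifiers and values name themselves.
\begin{enumerate}
\item Labels, keys, $\nte$, and $\etn$ are read in $G$. With two dots, they are read in $G'$.
\item The markers are read in $G$ if $\Omega\neq\emptyset$, and are empty if $\Omega=\emptyset$.
\item $V_x$ is the set above, $V_x^p=\dom K_x^p$, $V_x^{p,o}=\ran K_x^p$, and $\dot p=\bigcup_{(x,u):p\in P}R_{xu}$.
\item Each $V_x^A$ is defined by its equation in item~0 of Definition~\ref{def:infer}. The markers with two dots are then defined by their equations in item~3.
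\end{enumerate}
\end{definition}

Since no shape mentions a marker, we are free to empty the markers when there is no match. This is what lets the next results cover disconnected patterns. From here on, concepts and roles stand for their extensions in $\I$.

\begin{proposition}[The Result Graph]\label{prop:result}
For every label $l$ and role name $p$,
\[
\ddot l=\bigcup_{x:l\in H}V_x\ \cup\bigcup_{x\in X}V_x^l,
\qquad\qquad
\ddot p=\bigcup_{(x,u)\in H_p}R_{xu}\ \cup\bigcup_{x\in X}K_x^p .
\]
\end{proposition}

\begin{proof}
Read Definition~\ref{def:sem} with $\mu$ ranging over $\Omega$. The endpoints, labels, and values supplied by its clauses~1 and~2 are exactly the instances of the non-marker atoms of $H$. They form the first union of each identity. Clause~3 supplies nothing for a fresh head. For a head $x\in X$, it supplies exactly the labels and values of $\mu(x)$ in $G$ under the names that $x$ keeps. These form the second union.
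\end{proof}

\begin{proposition}[Gluing]\label{prop:glue}
If a variable $x$ of $P$ lies on no cycle of $\vcg(P)$ and is not a loop variable, then $D_x\subseteq V_x$.
\end{proposition}

\begin{proof}
Let $a\in D_x$. The variable $x$ has a marker atom or shares an atom with another variable. If $\Omega$ were empty, the corresponding conjunct of $D_x$ would be empty. So there is some $\mu_0\in\Omega$, and the markers are read in $G$.

If $P$ has an atom $(x,z){:}\nte$, then $a$ is the origin of $\mu(z)$ for some $\mu\in\Omega$, and so $a=\mu(x)\in V_x$. Otherwise each neighbor $y$ of $x$ shares exactly one atom with $x$, because only a loop variable and its endpoint can share two. The conjunct of $D_x$ for this atom provides $\mu_y\in\Omega$ such that the atom holds under $x\mapsto a$, $y\mapsto\mu_y(y)$.

Delete $x$ from $\vcg(P)$. As $x$ lies on no cycle, its neighbors fall into different connected parts. Let $\nu$ send $x$ to $a$, agree with $\mu_y$ on the part containing the neighbor $y$, and agree with $\mu_0$ on all other parts. An atom without $x$ lies within one part, so it holds under $\nu$. An atom joining $x$ to $y$ holds by the choice of $\mu_y$. An atom whose only variable is $x$ holds because $a\in D_x$. Thus $\nu$ satisfies $P$, and $a\in V_x$.
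\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
If $\Omega=\emptyset$ and $s$ targets a label or key, then $G'$ is empty and $s$ has no targets. In every other case we show that $\I$ satisfies all axioms that the procedure uses.

\emph{Item 0.} The equations for $V_x^A$ and those with $\bot$ hold by definition. If $x$ keeps $p$, both $\dom K_x^p$ and $V_x\sqcap\exists p.V_x^{p,o}$ consist of the elements of $V_x$ that have a $p$-successor.

\emph{Item 1.} This follows from $\valid(G,\Sin)$ and Proposition~\ref{prop:shape}, since $\I$ agrees with $G$ on all names that occur in translated shapes.

\emph{Item 2.} Each $\mu\in\Omega$ satisfies $P$, and $\mu(u)\in C_u$ for all $u$. Hence $\mu(x)\in D_x$. The converse is Proposition~\ref{prop:glue}.

\emph{Item 3.} This holds by Proposition~\ref{prop:result} for labels, and by definition for markers.

\emph{Item 4.} For $(x,u)\in H_p$ we have $R_{xu}\subseteq\ddot p\cap(V_x\times C_u)$, and hence
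\[
\dom R_{xu}\subseteq V_x\sqcap\exists\ddot p.C_u\subseteq\dom\ddot p,
\qquad
\ran R_{xu}\subseteq C_u\sqcap\exists\ddot p^-.V_x\subseteq\ran\ddot p .
\]
Taking domains and ranges in the identity for $\ddot p$ therefore gives (4c) and (4f). These imply (4b) and (4e), using $V_y^p\subseteq V_y$. Axiom (4a) holds because $\dom R_{xu}=V_x$. Axiom (4d) holds because $\ran R_{xu}=C_u$, unless $u$ is a value and $\Omega=\emptyset$. In that case $s$ targets an identifier, and the axiom was discarded.

\emph{Items 5 and 6.} We have $\dot p\subseteq p$ because each $\mu\in\Omega$ satisfies $P$. Item~6 yields no axiom: every role atom of $P$ contains a head, which also occurs in its marker atom.

\emph{Item 7.} We have $R_{xy}\subseteq\dot p$, with equality if $P$ has no other $p$-atom. We also have $R_{xy}\subseteq r^*$. An atom of $H$ with two variables has role $\nte$ or $\etn$, which is never kept. By Proposition~\ref{prop:result}, the second inclusion is thus an equality if $H$ has no other $r$-atom. Both axioms follow.

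Since the procedure accepts, $\I$ satisfies $\ddot\tau(s)$. All names in $\ddot\tau(s)$ are read in $G'$, so $G'$ satisfies $\tau(s)$. Proposition~\ref{prop:shape} gives $\valid(G',s)$.
\end{proof}

The optional enrichment of~\cite[Definition~32]{source} copies atoms $x{:}A$ and $(x,v){:}k$ from $P$ to $H$. If it is applied only to names that $x$ keeps, the unions in Proposition~\ref{prop:result} do not change, and the same proof applies.

\section{Related Work}\label{sec:related}

The problem, the mappings, and the axioms, apart from the changes in Section~\ref{sec:amend}, are due to Seifer et al.~\cite{source}. They build on the same authors' work for SPARQL~\cite{s2s}, which introduced variable concepts, dotted names, and an \emph{extended graph} joining input, bindings, and output. Our model adapts that extended graph. The difference is that we build it from the property-graph execution, and choose the names that no shape mentions to suit the axioms. The difficulty with constants and empty results behind M5 was already noted in~\cite[Proposition~5]{s2s}, for a setting in which shapes cannot name individuals.

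Reading a graph as one interpretation, and a shape as an axiom to be checked in it, comes from Bogaerts et al.~\cite{bogaerts}. Proposition~\ref{prop:glue} is a form of the classical argument for tree-shaped queries~\cite{bernstein,yannakakis}. Seifer et al.\ use the same idea for item~2, in~\cite[Lemma~1]{s2s} and~\cite[Appendix~B.4]{source}. Boneva et al.~\cite{boneva} use description logics for type checking and schema elicitation for a different class of graph transformations.

\section{Conclusion}\label{sec:concl}

The printed procedure of~\cite{source} can accept a shape that a result graph violates. After six local amendments it is sound for all SGCQ queries and sProGS shapes, whenever the result is defined. The proof needs one model, two identities, and one gluing step. It also gives a simple criterion for extensions: any axiom that always holds in $\I$ may be added. Whether the SPARQL translation computes the same graph as the original query matters for executing that translation. We neither use nor prove this.

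\appendix

\section{Counterexamples}\label{app}

Each example undoes one amendment and retains the other five. The procedure then accepts a shape that fails on the result of a valid input. There are no input shapes unless stated.

\paragraph{M1.}
The derivation in Example~\ref{ex:broken} applies unchanged.

\paragraph{M2.}
Delete the test $.k$ on $y$ from $q_1$. Now $(x,v){:}k$ is the only $k$-atom of both $P$ and $H$. The printed (4f) reads $\exists\ddot k^-.\top\equiv\{v\}\sqcap\exists\ddot k^-.V_x$, even if $P$ is replaced by $H$. So every $\ddot k$-successor is $v$, and $s_1$ is accepted. The result on $G_1$ is still $G_1$, which violates $s_1$.

\paragraph{M3.}
Let the pattern have the edge components $(x,x){:}(z,\emptyset)$ and $(y,y'){:}(f,\emptyset)$, and node components without tests for $x,y,y'$. Let the template have the same five components, setting $\lA$ on $x$, $\lB$ on $z$, and $\lC$ on $f$. Take
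\[
\Sin=\{\langle\lA,\neg\top\rangle,\ \langle\lC,\neg\top\rangle,\ \langle e,\ {\Leftarrow}n_1\wedge{\Rightarrow}n_2\rangle\}.
\]
The axioms give $\ddot\lA\equiv V_x$ and $\ddot\lC\equiv V_f\sqsubseteq\edge$. The variable graph is a forest, so without M3 they also give
\[
\edge\sqcap\exists\nte^-.V_x\sqcap\exists\etn.V_x\ \sqsubseteq\ V_z\ \sqsubseteq\ \ddot\lB .
\]
Thus $e\in\ddot\lC$ and $n_1,n_2\in\ddot\lA$ force $e\in\ddot\lB$, and the procedure accepts
\[
\langle\lC,\ \neg(e\wedge{\Leftarrow}(n_1\wedge\lA)\wedge{\Rightarrow}(n_2\wedge\lA)\wedge\neg\lB)\rangle .
\]
Take the unlabeled graph with a loop at each of $n_1,n_2$ and the edge $e$ from $n_1$ to $n_2$. In its result, both nodes have $\lA$, while $e$ has $\lC$ but not $\lB$.

\paragraph{M4.}
Take
\[
\{(x,\{\ominus\lA\}),\ (x,\emptyset),\ (y,\{\oplus\lA,\oplus\lB\})\}\Leftarrow\{(x,\emptyset),\ (y,\{{:}\lB\})\}.
\]
Pooling the remove clauses gives $V_x^{\lA}\equiv\bot$. Then $\ddot\lA\sqsubseteq V_y\sqsubseteq\ddot\lB$, and $\langle\lA,\lB\rangle$ is accepted. Take one node labeled only $\lA$ and one labeled only $\lB$. The first retains $\lA$ through the component $(x,\emptyset)$ and does not gain $\lB$.

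\paragraph{M5.}
Take $\Sin=\{\langle\lA,\neg\top\rangle\}$ and the query $\{(x,\{\oplus k=v\})\}\Leftarrow\{(x,\{{:}\lA\})\}$. We have $V_x\sqsubseteq\lA\sqsubseteq\bot$, whereas (4d) gives $\{v\}\sqsubseteq\exists\ddot k^-.V_x$. The axioms are inconsistent, so $\langle n,\neg\top\rangle$ is accepted. No graph satisfies this shape, but the empty graph is a valid input.

\paragraph{M6.}
With $f$ and $g$ fresh, take
\[
\{(x,x){:}(f,\{\oplus\lB\}),\ (y,y){:}(g,\{\oplus\lC\})\}\Leftarrow\{(x,\emptyset),\ (y,\emptyset)\},
\]
and let $p=\nte$. Holding $x$ fixed in the union of (4e) gives $\exists\ddot p^-.V_x\sqsubseteq V_f$. Item~2 gives $V_y\sqsubseteq\node\sqsubseteq V_x$. With (4f) and item~3 we obtain
\[
\exists\ddot p^-.\top\ \sqsubseteq\ \exists\ddot p^-.V_x\ \sqsubseteq\ V_f\ \sqsubseteq\ \ddot\lB ,
\]
so $\langle\lC,\neg(({\Leftarrow}\top)\wedge\neg\lB)\rangle$ is accepted. On a single node the query creates two loops, and the loop labeled $\lC$ lacks $\lB$.

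\end{document}
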